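# Large-Scale Equilibrium Selection in Low-Rank Second-Price Auto-bidding Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that bids for budget-constrained advertisers would like to place them at the equilibrium of highest social welfare. In second-price auctions, however, even a coarse approximation of an arbitrary equilibrium is PPAD-hard to find. We study markets whose value matrix has a fixed rank $d$, as when values are inner products of $d$-dimensional embeddings. For any numbers of advertisers and impressions and any budgets, we compute an $\varepsilon$-approximate equilibrium with at least $1-\varepsilon$ times the welfare of the *best exact* equilibrium. The running time is $2^{O(\varepsilon^{-(d-1)/2})}$ times a polynomial in the input length. Only highest bids win and no budget is exceeded. For every fixed $d\ge3$, the exponent $(d-1)/2$ is optimal under the Exponential Time Hypothesis. We also prove that finding any exact equilibrium is PPAD-hard already at rank three.

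## 1 Introduction

When one platform runs the bidding agents of all its advertisers, it can influence which equilibrium they reach. Mou et al. (2025) formalize this choice as *Nash Equilibrium Constrained Bidding* (NCB): maximize social welfare over the profiles at which every agent spends its budget or reaches the largest permitted bidding factor. They smooth the auction with a softmax and apply a primal-dual method. Their analysis assumes a self-dominance condition and concludes with a KKT point. It does not bound the total running time or compare the output with the best equilibrium.

Some assumption on the market is unavoidable. Optimizing over second-price equilibria is NP-hard (Conitzer et al., 2022). Finding a single one is PPAD-hard (Chen et al., 2024), even with any constant error below one (Liu, 2026). Exact algorithms exist when the number of advertisers, impressions or valuation types is fixed (Yan et al., 2026; Huang et al., 2026). Dominance conditions allow large markets, but they make the equilibrium unique (Afiouni & Kroer, 2026). These results do not cover a large, heterogeneous market that has many equilibria to choose from. Appendix A discusses earlier work further.

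We use the fact that values in large markets are predicted from features. Our one structural assumption is that the value matrix has rank at most $d$. All advertisers and impressions may be different, and budgets are arbitrary. We prove three results for the unsmoothed second-price auction with budget constraints.

**Global selection is tractable at every fixed rank** (Theorem 3.1). In time $2^{O(\varepsilon^{-(d-1)/2})}$ times a polynomial, we list approximate equilibria so that *every* exact equilibrium is close to one of them. The best entry has at least $1-\varepsilon$ times the optimal equilibrium welfare. The same holds for revenue.

**The dependence on accuracy is optimal** (Theorem 3.6). For $d\ge3$, no algorithm achieves this welfare guarantee with $2^{o(\varepsilon^{-(d-1)/2})}$ in place of our factor, unless the Exponential Time Hypothesis (ETH) fails.

**Approximation is necessary** (Theorem 3.7). Finding any exact equilibrium is PPAD-hard at rank three. So the exact algorithms for few advertisers or few impressions do not extend to low rank unless PPAD is tractable.

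The algorithm has two parts. At rank $d$, the highest bid is, after normalization, a convex function of $d-1$ variables, and few such functions can be told apart at accuracy $\varepsilon$. This locates every equilibrium approximately. Closeness alone is not enough, because an arbitrarily small error can break a tie and move a whole budget. The second part repairs the ties with two minimum-cost flows, and its error does not grow with the size of the market.

## 2 Preliminaries

There are $N\ge2$ advertisers and $K$ impressions. Advertiser $i$ has a budget $B_i>0$ and values $v_{ik}\ge0$. No row or column of the matrix $v$ is zero. All inputs are rational, and $L$ is their total bit length. Advertiser $i$ bids $\alpha_iv_{ik}$, where $\alpha_i$ is its *bidding factor*. We rescale values so that the common upper bound on bidding factors is $1$. Inequalities between vectors are coordinatewise.

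**Auction Mechanism.** Let $h_k(\alpha)$ and $p_k(\alpha)$ be the highest and second-highest bids on impression $k$. Both are nondecreasing and homogeneous of degree one in $\alpha$. An allocation $x\ge0$ is *legal at $\alpha$* if $\sum_ix_{ik}=1$ for all $k$ and only highest bidders get positive shares. Value, cost and social welfare are

$$R_i=\sum_kx_{ik}v_{ik},\qquad C_i=\sum_kx_{ik}p_k(\alpha),\qquad \mathrm{SW}=\sum_iR_i .$$

Revenue is $\sum_kp_k(\alpha)$.

**Definition 2.1.** For $0\le\varepsilon<1$, an *$\varepsilon$-equilibrium* is a profile $\alpha\in[0,1]^N$ with a legal allocation such that, for every $i$,

$$C_i\le B_i,\qquad\text{and}\qquad \alpha_i<1\ \Rightarrow\ C_i\ge(1-\varepsilon)B_i .$$

An *exact equilibrium* is a $0$-equilibrium.

Exact equilibria are the pacing equilibria of Conitzer et al. (2022), who prove that they exist. The approximate notion is the one shown to be hard by Chen & Li (2025) and Liu (2026). Every factor in an $\varepsilon$-equilibrium is positive, since a zero factor spends nothing.

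**Unilateral Best Response.** The following two facts are proved in Appendix B.

**Lemma 2.2 (Approximate Best Response).** *Let $\alpha_i<1$ in an $\varepsilon$-equilibrium. Any fractional bundle that $i$ can afford at the prices $\max_{j\ne i}\alpha_jv_{jk}$ is worth at most $R_i/(1-\varepsilon)$ to $i$.*

**Lemma 2.3 (Highest Bids Determine the Profile).** *Every exact equilibrium $\alpha^*$ satisfies*

$$\alpha_i^*=\min\Big\{1,\ \min_{k:v_{ik}>0}\frac{h_k(\alpha^*)}{v_{ik}}\Big\}\qquad\text{and}\qquad\alpha_i^*\ge2^{-O(L)}.\tag{1}$$

## 3 Equilibrium Selection at Fixed Rank

**Problem Formulation.** Let $\mathrm{OPT}$ be the largest welfare of an exact equilibrium. The problem *$\varepsilon$-NCB* takes a market and $\varepsilon\in(0,1)$, and asks for an $\varepsilon$-equilibrium with $\mathrm{SW}\ge(1-\varepsilon)\mathrm{OPT}$. Throughout, hidden constants and the degrees of polynomials may depend on $d$.

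**Theorem 3.1 (Global Selection Guarantee).** *Fix $d\ge2$. Given $\varepsilon\in(0,1)$ and a market with $\operatorname{rank}(v)\le d$, Algorithm 1 runs in time*

$$2^{O(\varepsilon^{-(d-1)/2})}\cdot\operatorname{poly}(L)$$

*and outputs a list of $\varepsilon$-equilibria. For every exact equilibrium $(\alpha^*,x^*)$, some entry $(\alpha,x)$ has all of the following properties:*

1. *$(1-\varepsilon)\alpha^*\le\alpha\le\alpha^*$;*
2. *$R_i\ge(1-\varepsilon)R_i^*$ for every $i$ with $\alpha^*_i<1$;*
3. *its welfare and revenue are at least $1-\varepsilon$ times those of $(\alpha^*,x^*)$.*

*In particular, the entry of largest welfare solves $\varepsilon$-NCB.*

**Illustrative Example.** Low rank does not remove the need to select.

**Example 3.2.** Two advertisers have budgets $3/2$ and values $(4,1,1,2)$ and $(1,4,2,1)$. The profile $(3/4,3/4)$ is an equilibrium with welfare $12$. The profile $(1,1/2)$, with the third impression split equally, is an equilibrium with welfare $11.5$. Both exhaust both budgets. In the second, an arbitrarily small change in $\alpha_2$ breaks the tie and makes one advertiser spend about $2$.

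### 3.1 Theoretical Approach

Let $\theta=1-\varepsilon/3$. We say that a vector $a$ *covers* $\alpha^*$ if $\theta\alpha^*\le a\le\alpha^*$.

#### 3.1.1 Covering All Equilibria

**Theorem 3.3 (Small Cover).** *Fix $d\ge2$ and let $\operatorname{rank}(v)\le d$. There is a set of $2^{O(\varepsilon^{-(d-1)/2})}(NL)^d$ vectors in $(0,1]^N$ such that every exact equilibrium is covered by one of them. It can be generated in time $2^{O(\varepsilon^{-(d-1)/2})}\operatorname{poly}(L)$.*

The proof, in Appendix C, guesses $d$ advertisers whose bids serve as coordinates on the impressions. It then encodes the highest bid by a short table and applies (1). Thus, given the market, $O(\varepsilon^{-(d-1)/2}+\log L)$ bits specify all $N$ bidding factors of an equilibrium up to relative error $\varepsilon$.

#### 3.1.2 Rounding to an Equilibrium

This step needs no assumption on the rank. Impressions valued by only one advertiser go to that advertiser at price zero, and we omit them here. The others have positive prices at every positive profile. Our subroutine clears the market while the prices are frozen at a vector $q$.

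**Lemma 3.4 (Clearing at Frozen Prices).** *Given bounds $0<a^-\le a^+$, targets $T>0$ and prices $q>0$, a polynomial-time procedure $\mathrm{Clear}(a^-,a^+,T,q)$ returns $\gamma\in[a^-,a^+]$ and an allocation $x$ legal at $\gamma$ such that $F_i=\sum_kx_{ik}q_k$ satisfies*

$$F_i<T_i\Rightarrow\gamma_i=a_i^+,\qquad F_i>T_i\Rightarrow\gamma_i=a_i^-.\tag{2}$$

*Moreover, $\gamma$ is the largest vector with these properties for this $x$.*

We call the subroutine twice. The first call raises bids to remove underspending, and it never passes the unknown equilibrium. The second lowers bids to remove overspending. True prices can only fall during the second call, so the budgets hold exactly.

> **Algorithm 1: Cover and Round**
>
> For each vector $a$ from Theorem 3.3:
>
> 1. *Raise.* $(\beta,y)\leftarrow\mathrm{Clear}(a,\mathbf 1,\theta^2B,p(a))$.
> 2. *Lower.* $(\gamma,y')\leftarrow\mathrm{Clear}(a/2,\beta,B,p(\beta))$.
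> 3. *Allocate.* By linear programming, look for $x$ that makes $(\gamma,x)$ an $\varepsilon$-equilibrium. If one exists, add $(\gamma,x)$ to the list.

**Theorem 3.5 (Rounding).** *In a market of any rank, suppose that $a$ covers an exact equilibrium $(\alpha^*,x^*)$. Then Step 3 succeeds, and its output has properties 1–3 of Theorem 3.1.*

Lemma 3.4 and Theorem 3.5 are proved in Appendix D. Each iteration of Algorithm 1 takes polynomial time, so Theorems 3.3 and 3.5 together prove Theorem 3.1.

### 3.2 Computational Complexity Analysis

ETH states that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$.

**Theorem 3.6 (Optimality of the Exponent).** *Fix $d\ge3$.*

*(a) Assuming ETH, no algorithm solves $\varepsilon$-NCB on all markets of rank at most $d$ in time $2^{o(\varepsilon^{-(d-1)/2})}\operatorname{poly}(L)$.*

*(b) For every sufficiently small $\varepsilon$, there is a market of rank at most $d$ and size $\operatorname{poly}(1/\varepsilon)$ in which any list that gives property 1 of Theorem 3.1 for every exact equilibrium has $2^{\Omega(\varepsilon^{-(d-1)/2})}$ entries.*

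**Theorem 3.7 (Hardness at Rank Three).** *In markets of rank at most three, it is PPAD-hard to find an $\varepsilon$-equilibrium when $\varepsilon$ is inverse polynomial in the input length. The same therefore holds for exact equilibria.*

Both theorems hold even if nonnegative embeddings are supplied with the input. The proofs are in Appendices E–G.

The reductions place advertisers on a $(d-1)$-dimensional grid of side $m$ and lift the grid to a paraboloid. The curvature lets any two neighbors compete in isolation, with a relative margin of order $m^{-2}$. This leaves room for $m^{d-1}\asymp\varepsilon^{-(d-1)/2}$ independent binary choices.

Local Boolean constraints on these choices would not prove Theorem 3.6(a), because they can be solved in time $2^{O(m^{d-2})}$ by sweeping the grid. We instead use chains of exact ties to accumulate a subset sum in one bidding factor, and a budget to test that sum. This argument uses the exact budget feasibility in Definition 2.1 and numbers with polynomially many bits.

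## 4 Conclusions

At every fixed rank, the best second-price equilibrium can be approximated to any fixed accuracy in polynomial time, with no uniqueness or dominance assumption. From rank three on, the dependence on accuracy is optimal under ETH. That dependence grows quickly with the rank, so the algorithm is not a practical solver for high-dimensional embeddings. We leave open whether rank two admits a running time polynomial in $1/\varepsilon$. We also do not treat a fixed positive softmax temperature or return-on-spend constraints.

## Impact Statement

This work is theoretical. An equilibrium of higher total welfare can be worse for individual advertisers. Listing the alternatives can help a platform examine that trade-off.

## A Related Works

### A.1 Computing Auto-bidding Equilibria

The closest algorithms are those of Yan et al. (2026) and Huang et al. (2026). Their restrictions imply bounded rank, so Theorem 3.1 applies to more markets, although their outputs are exact and ours are approximate. Huang et al. also search the space of highest bids. Chen et al. (2024) round near-ties to exact ties in their proof of PPAD membership. Theorem 3.5 has a different purpose: it tolerates a constant error in the profile and preserves welfare.

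Using a losing bid to set another advertiser's price is the standard device in hardness proofs (Conitzer et al., 2022; Chen et al., 2024; Chen & Li, 2025; Liu, 2026). Those reductions do not bound the rank. Anagnostides et al. (2026) prove tight inapproximability of welfare in a related auto-bidding model.

### A.2 Low Rank and Convex Approximation

Kroer et al. (2022) use low-rank approximations to compress Fisher markets. In bimatrix games, a fixed rank of the sum of the payoff matrices permits approximation (Kannan & Theobald, 2007), while exact computation is PPAD-hard (Mehta, 2014).

The exponent $(d-1)/2$ is the classical entropy exponent of convex bodies (Dudley, 1974; Bronshtein, 1976). Appendix C gives a constructive form of that bound, in coordinates supplied by a barycentric spanner (Awerbuch & Kleinberg, 2004). Step 3 in Appendix D uses the exchange argument of Mendelsohn & Dulmage (1958). Paraboloid lifting and arithmetic crossover gadgets are also standard tools.

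## B Proofs of Lemmas 2.2 and 2.3

*Proof of Lemma 2.2.* Advertiser $i$ receives every impression on which its bid exceeds all others, and none on which it is outbid. Its bundle therefore maximizes $\alpha_i\cdot\text{value}-\text{cost}$. For an affordable bundle of value $R'$, this gives

$$\alpha_iR'\le\alpha_iR_i+B_i-C_i\le\alpha_iR_i+\frac{\varepsilon}{1-\varepsilon}C_i\le\frac{\alpha_iR_i}{1-\varepsilon}.$$

The last step uses $C_i\le\alpha_iR_i$. ∎

*Proof of Lemma 2.3.* Clearly $\alpha_i^*$ is at most the stated minimum, so equality holds when $\alpha_i^*=1$. Otherwise $i$ spends $B_i>0$. It is then a highest bidder on some impression that it values, which gives equality. In this case we also have $B_i\le\alpha_i^*\sum_kv_{ik}$, which gives the lower bound. ∎

## C Proof of Theorem 3.3

Replace $d$ by the actual rank and put $D=d-1$. Write $v_{ik}=\langle u_i,w_k\rangle$, where the $u_i$ span $\mathbb R^d$. Fix an exact equilibrium $\alpha^*$.

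**(1) Coordinates.** Choose $i_1,\dots,i_d$ to maximize the absolute determinant of the vectors $\alpha^*_{i_j}u_{i_j}$. By Cramer's rule, every $\alpha_i^*u_i$ is a combination of these vectors with coefficients in $[-1,1]$. Let $t_j$ be the power of two in $(\alpha^*_{i_j}/2,\alpha^*_{i_j}]$. Then there are $c_{ij}\in[-2,2]$ with

$$\alpha_i^*v_{ik}=\sum_{j=1}^dc_{ij}\,t_jv_{i_jk}\qquad\text{for all }i,k.$$

Call $(i_j,t_j)_{j\le d}$ the *frame*. By Lemma 2.3 there are $O(NL)^d$ possible frames. The frame determines

$$\nu_k=\sum_{j=1}^dt_jv_{i_jk},\qquad y_k=\big(t_jv_{i_jk}/\nu_k\big)_{j\le D}\in[0,1]^D .$$

Here $\nu_k>0$, because no column of $v$ is zero. We obtain $h_k(\alpha^*)=\nu_k\varphi(y_k)$, where

$$\varphi(y)=\max_i\Big(c_{id}+\sum_{j\le D}(c_{ij}-c_{id})y_j\Big).$$

The function $\varphi$ is convex on $\mathbb R^D$, and its pieces have slopes in $[-4,4]^D$. Since $h_k(\alpha^*)\ge\max_jt_jv_{i_jk}$, we have $\varphi(y_k)\ge1/d$.

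**(2) A table that determines $\varphi$.** Consider the Moreau envelope

$$\psi(z)=\min_{y\in\mathbb R^D}\Big(\varphi(y)+\tfrac12\|y-z\|^2\Big).$$

Let $g$ be the slope of a piece active at $y$. Replacing $\varphi$ by that piece gives $\psi(z)\ge\varphi(y)+\langle g,z-y\rangle-\frac12\|g\|^2$. Hence, for all $z$,

$$\varphi(y)-\tfrac12\|z-y-g\|^2\ \le\ \psi(z)-\tfrac12\|y-z\|^2\ \le\ \varphi(y).\tag{3}$$

Put $s=1/\lceil d\sqrt{3/\varepsilon}\,\rceil$ and $Z=(s\mathbb Z)^D\cap[-4,5]^D$. Define the integer *table* $E(z)=\lfloor\psi(z)/s^2\rfloor$ for $z\in Z$, and let

$$\hat\varphi(y)=\max_{z\in Z}\Big(s^2E(z)-\tfrac12\|y-z\|^2\Big).$$

For $y\in[0,1]^D$, some $z\in Z$ satisfies $\|z-y-g\|^2\le Ds^2/4$. By (3), $\varphi(y)-ds^2\le\hat\varphi(y)\le\varphi(y)$.

Let $\hat h_k=\nu_k\hat\varphi(y_k)$. Since $\varphi(y_k)\ge1/d$ and $d^2s^2\le\varepsilon/3$, we get $\theta h(\alpha^*)\le\hat h\le h(\alpha^*)$. By (1), the vector

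$$a_i=\min\Big\{1,\ \min_{k:v_{ik}>0}\hat h_k/v_{ik}\Big\}$$

covers $\alpha^*$. It depends only on the market, the frame and the table.

**(3) Counting tables.** The function $\psi$ is convex, as a partial minimum of a jointly convex function. The function $\psi(z)-\frac12\|z\|^2$ is concave, as a minimum of affine functions. So the second differences of $\psi$ along the first axis of $Z$ lie in $[0,s^2]$. Those of $E$ therefore lie in $\{-1,0,1,2\}$.

By (3) with $y=z$, $|\psi|$ is bounded on $Z$ by a constant depending only on $d$. On each line of $Z$ parallel to the first axis, there are thus $O(s^{-4})$ choices for the first two entries and four choices for each later entry. This gives $2^{O(1/s)}$ choices per line, and $2^{O(s^{-D})}=2^{O(\varepsilon^{-D/2})}$ tables in all. At rank one, $Z$ is a single point and there are $O(1/\varepsilon)$ tables.

Enumerate all frames and all such tables. Discard those for which some $\nu_k$ or $\hat h_k$ is not positive, and compute $a$ for the rest. ∎

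## D Proofs of Lemma 3.4 and Theorem 3.5

*Proof of Lemma 3.4.* Let $g_i:\mathbb R\to\mathbb R$ be a concave piecewise linear function with slope $\log a_i^+$ below $T_i$ and slope $\log a_i^-$ above $T_i$. Using variables $f_{ik}\ge0$ for the pairs with $v_{ik}>0$, maximize

$$\sum_{i,k}f_{ik}\log v_{ik}+\sum_ig_i\Big(\sum_kf_{ik}\Big)\qquad\text{subject to}\qquad\sum_if_{ik}=q_k\ \text{ for all }k.$$

At an optimum, there are supergradients $\log\gamma_i$ of $g_i$ at $F_i=\sum_kf_{ik}$ such that $f_{ik}>0$ only if $i$ maximizes $\gamma_iv_{ik}$. With $x_{ik}=f_{ik}/q_k$, this gives legality, the bounds on $\gamma$, and (2).

The program is a minimum-cost flow from impressions through advertisers to a sink, with two parallel arcs for each $g_i$. Capacity scaling (Edmonds & Karp, 1972) solves it with polynomially many shortest-path computations. These only add and compare costs. They can therefore be done exactly, by multiplying and comparing rationals of polynomial length.

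For fixed $x$, the conditions on $\gamma$ are bounds on single coordinates, together with $\gamma_jv_{jk}\le\gamma_iv_{ik}$ whenever $x_{ik}>0$. This is a feasible, bounded system of difference constraints in $\log\gamma$. One more shortest-path computation finds its largest solution. ∎

*Proof of Theorem 3.5.* Write $p^*=p(\alpha^*)$. For a set $U$ of advertisers, write $B(U)=\sum_{i\in U}B_i$, and define $F(U)$ likewise.

**Step 1: $\beta\le\alpha^*$.** Here $F$ denotes spending under $y$ at the prices $p(a)$. Suppose that $U=\{i:\beta_i>\alpha_i^*\}$ is nonempty. Each $i\in U$ has $\alpha_i^*<1$, so $C_i^*=B_i$. It also has $\beta_i>a_i$, so $F_i\le\theta^2B_i$ by (2).

Let $x^*_{ik}>0$ for some $i\in U$, and let $j$ be a highest bidder on $k$ at $\beta$. Then

$$\beta_jv_{jk}\ge\beta_iv_{ik}>\alpha_i^*v_{ik}\ge\alpha_j^*v_{jk},$$

so $j\in U$. Thus $y$ gives $U$ the whole of every impression in which $U$ has a share under $x^*$. Since $p(a)\ge\theta p^*$, we get $F(U)\ge\theta B(U)>\theta^2B(U)$, a contradiction.

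**Step 2: $\gamma\ge\theta\alpha^*$.** From now on $F$ denotes spending at the prices $p(\beta)$, and in this step the allocation is $y'$. Suppose that $U=\{i:\gamma_i<\theta\alpha_i^*\}$ is nonempty. Each $i\in U$ has $\gamma_i<a_i\le\beta_i$, so $F_i\ge B_i$ by (2).

Let $K_U$ be the set of impressions on which some $i\in U$ is a highest bidder at $\gamma$. If $j$ is a highest bidder on such an impression at $\alpha^*$, then

$$\gamma_jv_{jk}\le\gamma_iv_{ik}<\theta\alpha_i^*v_{ik}\le\theta\alpha_j^*v_{jk},$$

so $j\in U$. Hence $x^*$ gives all of $K_U$ to $U$. By Step 1,

$$B(U)\le F(U)\le\sum_{k\in K_U}p_k(\beta)\le\sum_{k\in K_U}p_k^*\le B(U).$$

Equality holds throughout. So $F_i=B_i$ on $U$, and $y'$ gives all of $K_U$ to $U$. We can then multiply the factors in $U$ by a number slightly above one while preserving legality, the bounds and (2). This contradicts the maximality of $\gamma$.

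We have shown that $\theta\alpha^*\le\gamma\le\beta\le\alpha^*$, which gives property 1. In particular $\gamma_i>a_i/2$, so $y'$ satisfies $F_i\le B_i$ for all $i$.

**Step 3: a suitable allocation exists.** Put $\lambda_i=\theta^2B_i$ if $\gamma_i<1$, and $\lambda_i=0$ otherwise. We first build an allocation $x^\circ$, legal at $\gamma$, with $F_i(x^\circ)\ge\lambda_i$ for all $i$.

Let $J=\{i:\gamma_i<\beta_i\}$. If $i\notin J$ and $y_{ik}>0$, then $i$ is still a highest bidder on $k$ at $\gamma$, and no member of $J$ is. On impressions where some member of $J$ is a highest bidder at $\gamma$, let $x^\circ$ agree with $y'$. On the others, keep the shares that $y$ gives to advertisers outside $J$, and give the remainder to any highest bidder.

Members of $J$ keep their shares from $y'$, so they spend at least $B_i$. An advertiser $i\notin J$ with $\gamma_i=\beta_i<1$ keeps its shares from $y$, so it spends at least $\sum_ky_{ik}p_k(a)\ge\theta^2B_i$. This establishes the lower bounds.

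Among the allocations that are legal at $\gamma$ and satisfy $F\le B$, choose $x$ closest to $x^\circ$ in $\ell_1$ distance. The set is nonempty because it contains $y'$. Suppose that $F_i(x)<\lambda_i$. Decompose the difference between the money flows $x^\circ_{jk}p_k(\beta)$ and $x_{jk}p_k(\beta)$ into alternating paths and cycles. Since $F_i(x)<F_i(x^\circ)$, one path transfers spending from another advertiser to $i$. A small move along it preserves legality and $F\le B$, and brings $x$ closer to $x^\circ$. This is a contradiction, so $\lambda\le F(x)\le B$.

Finally, $\theta p(\beta)\le p(\gamma)\le p(\beta)$. The true costs therefore satisfy $C_i\le B_i$, and $C_i\ge\theta^3B_i\ge(1-\varepsilon)B_i$ whenever $\gamma_i<1$. So Step 3 of the algorithm succeeds.

**Step 4: values, revenue and welfare.** Let $(\gamma,x)$ be any output of that step. Since $\gamma\le\alpha^*$, each advertiser can still afford its bundle from $x^*$. Lemma 2.2 gives property 2. The revenue bound follows from $p(\gamma)\ge\theta p^*$.

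For every allocation legal at a profile $\alpha$, we have $\sum_i\alpha_iR_i=\sum_kh_k(\alpha)$. Hence

$$\mathrm{SW}=\sum_kh_k(\alpha)+\sum_i(1-\alpha_i)R_i .$$

Compare the two outcomes term by term. We have $h(\gamma)\ge\theta h(\alpha^*)$ and $1-\gamma_i\ge1-\alpha_i^*$, and property 2 applies whenever $1-\alpha_i^*>0$. This proves the welfare bound. ∎

## E Simulating Grid Networks in Low Rank

Fix integers $D\ge1$ and $m,M\ge2$, and set

$$\eta=\frac1{112\,DMm^2},\qquad\varepsilon_0=\frac{\eta}{40M}.$$

The advertisers are the points of $\{0,\dots,m-1\}^D$. Point $i$ has the nonnegative embedding $u_i=(Dm^2-\|i\|^2,\,2i)\in\mathbb R^{D+1}$. Points at distance one are *neighbors*.

**Lemma E.1 (Impressions for a Pair).** *Let $i,j$ be neighbors, and let $V>0$ and $\rho\in[1-2\eta,1]$ be rational. One can compute a nonnegative rational impression embedding with value $V$ for $i$, value $\rho V$ for $j$, and value at most $(1-4\eta)V$ for everyone else.*

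*Proof.* Take $y=i+\lambda(j-i)$ with $\lambda\in[0,1/2]$. The embedding $(1,y)$ gives a point $s$ the value

$$f(s)=Dm^2+\|y\|^2-\|s-y\|^2\in(0,2Dm^2].$$

We have $f(i)-f(j)=1-2\lambda$. The ratio $f(j)/f(i)$ is at most $1-2\eta$ at $\lambda=0$ and equals $1$ at $\lambda=1/2$. So it equals $\rho$ for some $\lambda$, and this $\lambda$ solves a linear equation. Every other grid point $s$ is at distance at least one from $y$. Hence $f(i)-f(s)\ge3/4\ge4\eta f(i)$. Rescale the embedding by $V/f(i)$. ∎

We call $i$ and $j$ the *designated* bidders of this impression.

**Networks.** A network labels each grid point as *ground* or as a *gate*. A gate $i$ has:

- a neighbor $\ell$, called its *leader*;
- at most two neighbors $j$, called its *inputs*, with weights $\mu_j\in(0,4]$;
- a constant $c\in[0,4]$;
- ratios $r_0\le\dots\le r_M$, which lie in $[1-\eta,1]$ if $\ell$ is ground and in $[1,1+\eta]$ otherwise.

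Following leaders from any gate must end at a ground point. The number of steps is the gate's *depth*. Inputs may form cycles. Given $\alpha$, define the *level* $z_i=(\alpha_i-1+\eta)/\eta$, and for each gate put

$$S_i=c-\sum_j\mu_jz_j,\qquad\sigma_i=\min\{1,\max\{0,S_i\}\}.$$

A *test* is a gate that has a ground leader and ratios $(1-\eta,1,\dots,1)$, and is nobody's leader.

**Lemma E.2 (Simulation).** *From a network one can compute, in polynomial time, a market of rank at most $D+1$ with the following properties.*

*(a) In every $\varepsilon_0$-equilibrium, ground points have factor $1$, all levels lie in $[0,1]$, and every gate satisfies*

$$\min\{1,\ r_{\lfloor M\sigma_i\rfloor}\alpha_\ell\}\le\alpha_i\le r_{\lceil M\sigma_i\rceil}\alpha_\ell.\tag{4}$$

*In addition, a test with $S_i<1/(2M)$ has level $0$.*

*(b) Let $\alpha$ have all levels in $[0,1]$ and factor $1$ on the ground. Suppose that each gate either has $M\sigma_i\in\mathbb Z$ and $\alpha_i=r_{M\sigma_i}\alpha_\ell$, or is a test with $S_i\ge1/(2M)$ and $\alpha_i=1$. Then some allocation makes $\alpha$ an exact equilibrium.*

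*Proof.* **Construction.** Put

$$\Omega_{-1}=0,\qquad\Omega_t=9+\frac{t+1/2}{M}\quad(0\le t<M),\qquad\Omega_M=14,$$

and $\omega_t=\Omega_t-\Omega_{t-1}$. All amounts belonging to gate $i$ are measured in units of $\eta^{\operatorname{depth}(i)}$. Using Lemma E.1, create:

- for each input $j$, an *input impression* with values $\mu_j/(1-2\eta)$ for $i$ and $\mu_j$ for $j$;
- for $t=0,\dots,M$, a *step* with values $\eta\omega_t/r_t$ for $i$ and $\eta\omega_t$ for $\ell$.

Thus $i$ outbids its leader on step $t$ exactly when $\alpha_i>r_t\alpha_\ell$. Set

$$B_i=(1-\eta)\sum_j\mu_j+\eta(9+c)\le9 .$$

Each ground budget exceeds twice the sum of all values, which forces the ground factors to equal $1$.

A gate leads at most $2D$ others, and their units are smaller by a factor $\eta$. Call its total payment on their steps its *leakage*. The leakage is at most $28D\eta^2\le\eta/(4M)$. Also, $\varepsilon_0B_i<\eta/(4M)$.

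**All factors are at least $1-\eta$.** Suppose not. Among the advertisers with the smallest factor, take a gate $i$ of least depth. Its leader is ground or has a strictly larger factor, so $i$ loses all its own steps. It also loses every impression for which it is the input or is not designated, since someone else has a larger value there. On each of its own input impressions it pays at most $\mu_j$. Its unspent budget is therefore at least

$$\eta\Big(9+c-\sum_j\mu_j\Big)-\frac{\eta}{4M}>\varepsilon_0B_i,$$

which contradicts $\alpha_i<1$.

**Spending.** Whenever all factors lie in $[1-\eta,1]$, the designated bidders place the two highest bids, because $(1-\eta)(1-2\eta)>1-4\eta$. Gate $i$ wins each of its input impressions at price $\mu_j\alpha_j$. This leaves exactly $\eta(9+S_i)$ for its steps and its leakage. Step $t$ costs it $\eta\omega_t\alpha_\ell$. Since $-8\le S_i\le4$, the definition of $\Omega$ gives

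$$\Omega_{\lfloor M\sigma_i\rfloor-1}+\frac1{2M}\ \le\ 9+S_i\ \le\ \Omega_{\lceil M\sigma_i\rceil}-\frac1{2M}.\tag{5}$$

**Part (a).** Suppose that the upper bound in (4) fails, and put $t=\lceil M\sigma_i\rceil$. Then $i$ wins steps $0,\dots,t$ outright and pays at least $\eta(\Omega_t-14\eta)$ for them. By (5) and $14\eta<1/(2M)$, it exceeds its budget.

Suppose that the lower bound fails, and put $t=\lfloor M\sigma_i\rfloor$. Then $\alpha_i<1$ and $i$ loses steps $t,\dots,M$. By (5), its unspent budget after leakage is at least $\eta/(4M)>\varepsilon_0B_i$, a contradiction.

A test with positive level wins step $0$ at price exactly $\eta\Omega_0$. It can afford this only if $S_i\ge1/(2M)$.

**Part (b).** Allocate the steps in order of decreasing depth, so that each gate's leakage is already known. Consider a gate of the first kind and put $t=M\sigma_i$. By (5), its remaining money lies between $\eta\alpha_\ell\Omega_{t-1}$ and $\eta\alpha_\ell\Omega_t$. Give it steps $0,\dots,t-1$ and the fraction of step $t$ that exhausts its budget. Give the rest to its leader. This is legal because $\alpha_i=r_t\alpha_\ell$.

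A test of the second kind has no leakage, and $9+S_i\in[\Omega_0,\Omega_M]$. It wins step $0$ and ties on the others, so it too can spend its budget exactly. ∎

We use two special gates:

- A *copy gate* has a gate as its leader, no inputs, $c=0$, and all ratios equal to $1$. It satisfies $\alpha_i=\alpha_\ell$ exactly. A path of copy gates is a *wire*.
- A *linear gate* has a ground leader and $r_t=1-\eta+\eta t/M$. It satisfies $\lfloor M\sigma_i\rfloor\le Mz_i\le\lceil M\sigma_i\rceil$.

## F Proof of Theorem 3.6

Take $D=d-1$ and $M=2$.

**Part (a).** We reduce from Subset Sum, with positive integers $y_1,\dots,y_n$ of total $W$ and a target $0\le T\le W$. Under ETH, this problem has no algorithm with running time $2^{o(n)}$ times a polynomial in the input length. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the textbook reduction from 3-SAT.

Put $\xi=\eta/(2W^2)$ and $\rho_j=1+\xi y_j$, and write $y(I)=\sum_{j\in I}y_j$. Since $e^t\le1+t+t^2$ on $[0,1]$, every $I\subseteq[n]$ satisfies

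$$1+\xi y(I)\le\prod_{j\in I}\rho_j\le1+\xi\big(y(I)+\tfrac12\big)\le1+\eta.\tag{6}$$

**(1) The network.** It has four kinds of components.

- *Bits.* For each $j$, there are linear gates $X_j,Y_j$ with $S_{X_j}=1-z_{Y_j}$ and $S_{Y_j}=1-z_{X_j}$.
- *Chains.* The gates $P_0,Q_0$ are linear with $S=0$. For $j\ge1$, the gate $P_j$ is led by a wire from $P_{j-1}$, and has $S=1-z_{X_j}$ and ratios $(1,\rho_j,\rho_j)$. The gate $Q_j$ is defined in the same way from $Q_{j-1}$ and $Y_j$.
- *Tests.* Let $\zeta(t)$ be the level of the factor $(1-\eta)(1+\xi(t+\frac12))$. It lies in $[0,1]$ for $0\le t\le W$. Two tests read the ends of the chains through wires, and have
$$S=\tfrac14+\zeta(T)-z_{P_n}\qquad\text{and}\qquad S=\tfrac14+\zeta(W-T)-z_{Q_n}.$$
- *Output.* A linear gate $o$ is adjacent to both tests. Its $S$ is $2$ minus the sum of their levels.

The network fits in a planar strip of constant width. The chains run along the two sides, and $P_j,X_j,Y_j,Q_j$ are consecutive points across the strip, with ground between successive bits. At the end, $o$ lies between the tests, and its other neighbors are ground.

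Divide the grid into at least $n+2$ cubes of a sufficiently large constant side, and visit them along a back-and-forth path. Put the start, the $n$ stages and the end in consecutive cubes. For $D=2$ the two wires run side by side around every turn. For $D\ge3$ they can also pass each other. Hence we can take $m=\Theta(n^{1/D})$, and then $\varepsilon_0=\eta/80=\Theta(n^{-2/D})$.

**(2) If the instance has a solution $I$, some exact equilibrium has $\alpha_o=1-\eta$.** Set $(z_{X_j},z_{Y_j})=(0,1)$ for $j\in I$ and $(1,0)$ otherwise. Let the first chain multiply by $\rho_j$ for $j\in I$, and the second for $j\notin I$. By (6), both tests have $S\ge1/4$. Give them level $1$ and give $o$ level $0$. Lemma E.2(b) applies.

**(3) If it has no solution, every $\varepsilon_0$-equilibrium has $\alpha_o=1$.** Let $I=\{j:z_{X_j}\le\frac12\}$ and $I'=\{j:z_{Y_j}\le\frac12\}$. By (4), $z_{Y_j}>\frac12$ implies $z_{X_j}\le\frac12$. So $I\cup I'=[n]$.

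By (4) and (6), the bound of $1$ never binds along a chain. Therefore

$$\alpha_{P_n}\ge(1-\eta)(1+\xi y(I)),\qquad\alpha_{Q_n}\ge(1-\eta)(1+\xi y(I')).$$

If both tests had $S\ge1/4$, integrality would give $y(I)\le T$ and $y(I')\le W-T$. Since $y(I)+y(I')\ge W$, this would force $y(I)=T$. So one test has $S<1/4$ and hence level $0$. It follows that $z_o=1$.

**(4) Converting $\alpha_o$ into welfare.** Arrange the last cube so that $o$ has a ground neighbor $e$ that is nobody's leader or input, and $e$ has a ground neighbor $g$. Let $H$ be $100/\eta$ times the sum of all values so far. Add two impressions using Lemma E.1:

- one with values $H/(1-2\eta)$ for $e$ and $H$ for $o$;
- one with value $3H$ for both $e$ and $g$.

Now double all values of $e$ and set $B_e=2H$. Enlarge the other ground budgets so that they still exceed twice the sum of all values. The rank remains at most $d$.

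Consider an $\varepsilon_0$-equilibrium. If $\alpha_e>1/2$, then $e$ wins the second new impression outright and pays $3H>B_e$. If $\alpha_e<1/2$, then $e$ loses it and spends at most $H+\eta H/100<(1-\varepsilon_0)B_e$. So $\alpha_e=1/2$, and $e$ bids exactly as a ground point did before the doubling. No gate wins a new impression. The proof of Lemma E.2(a) is therefore unchanged, and (3) still holds. The equilibrium in (2) extends by letting $e$ exhaust its budget on the tied impression.

Advertiser $e$ wins no old impression, and it pays $H\alpha_o$ for the first new one. Each unit that it spends on the second adds one unit of welfare, because its value there is twice that of $g$. Hence

$$\mathrm{SW}=\frac{2H}{1-2\eta}+3H+(C_e-H\alpha_o)+\Delta,\qquad0\le\Delta\le\frac{\eta H}{100},$$

where $\Delta$ is the welfare from the old impressions.

Put $\kappa=2/(1-2\eta)+4$. If the instance has a solution, then $\mathrm{OPT}\ge H(\kappa+\eta)$. If it has none, every $\varepsilon_0$-equilibrium has $\mathrm{SW}\le H(\kappa+\eta/100)$. Since $\kappa+\eta<7$ and $\varepsilon_0=\eta/80$,

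$$(1-\varepsilon_0)(\kappa+\eta)>\kappa+\eta/100 .$$

A solution of $\varepsilon_0$-NCB thus decides the instance. All numbers have polynomial bit length, and $\varepsilon_0^{-(d-1)/2}=\Theta(n)$. This proves (a).

**Part (b).** Take the largest $m$ with $\varepsilon_0\ge\varepsilon$. Place $n=\Omega(m^D)$ disjoint bits in the grid, with all other points ground. By Lemma E.2(b), all $2^n$ Boolean settings are exact equilibria. Any two of them have factors $1$ and $1-\eta$ in some coordinate. Since $\eta>\varepsilon$, no profile satisfies property 1 for both. ∎

## G Proof of Theorem 3.7

We reduce from Pure-Circuit. Each node is the output of exactly one gate and must receive a value in $\{0,1,\bot\}$, subject to these rules:

- NOT negates a Boolean input.
- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- NPURIFY has one input and two outputs. At least one output is Boolean, and both negate the input if it is Boolean.

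Finding such an assignment is PPAD-hard, even when the graph of input–output edges has total degree at most three (Deligkas et al., 2024; Chen & Li, 2025).

Take $D=2$. Draw this graph in the plane with a polynomial number $X$ of simple crossings, and put $M=30(X+1)$. Each node becomes a linear gate, and each edge carries the level of its source.

**Crossings.** Where edges carrying levels $x$ and $y$ cross, draw them as entering from the lower left and the lower right. Place a linear gate with $S=1-(x+y)/2$ between them, and call its level $s$. At the upper left, place a linear gate with $S=2-2s-x$. At the upper right, place one with $S=2-2s-y$. Use copy gates to duplicate $x$, $y$ and $s$.

This gadget is planar and has degree at most three. Its left output is within $3/M$ of $y$, and its right output is within $3/M$ of $x$. Every original edge therefore delivers a level $\hat z$ within $3X/M<1/10$ of the level of its source.

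**Logic.** For the output of a NOT or NOR gate, use $S=2-3\sum\hat z$, where the sum is over its inputs. For the two outputs of NPURIFY, use $S=\frac32-4\hat z$ and $S=\frac72-4\hat z$. Decode level $0$ as $0$, level $1$ as $1$, and any other level as $\bot$.

A linear gate has level $0$ when $S\le0$ and level $1$ when $S\ge1$. For NOT and NOR, all-zero inputs give $S\ge1.4$, and an input of $1$ gives $S\le-0.7$. For NPURIFY, an input of $0$ gives $S\ge1.1$ at both outputs, and an input of $1$ gives $S\le-0.1$ at both. If the input level is at least $1/2$, the first output is $0$. If it is at most $1/2$, the second output is $1$. So all the rules hold.

**Layout.** Attach a pendant vertex to each linear gate, and subdivide any parallel edges. The resulting graph is planar with degree at most four. Such a graph can be embedded in polynomial time in a grid of polynomial side, with its edges drawn as internally disjoint grid paths (Valiant, 1981). Fill the paths of the non-pendant edges with copy gates, and label all remaining points as ground. Every linear gate then has a ground neighbor to serve as its leader.

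Lemma E.2 gives a market of rank at most three with $\varepsilon_0$ inverse polynomial. Each of its $\varepsilon_0$-equilibria decodes to a solution of the Pure-Circuit instance. ∎
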